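# The Fisher–Rao Distance between Gaussian Measures Needs ⌈d/2⌉ Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher–Rao distance is the canonical Riemannian distance on a statistical model. Between Gaussian measures on $\mathbb R^d$, it is usually computed by solving a nonlinear system with about $d^2/2$ unknowns. Many other Gaussian quantities that lack a formula need only one line search or one special function. We determine exactly how far the Fisher–Rao distance is from such a description. Suppose that algebraic operations, exponentials and logarithms are free, and that any number of nonlinear systems may be solved in sequence. We prove that for every $d\ge2$, it is necessary and sufficient to solve for $\lceil d/2\rceil$ unknowns *simultaneously*. If all special functions defined by differential systems of order $s\ge1$ are also free, then $k$ unknowns suffice if and only if $2k+s\ge d$. Finally, allow *arbitrary* analytic functions in place of root finding. For $d\ge3$, one of them must then take $2d$ arguments, which is the full number of affine invariants of the pair. All lower bounds hold on every open set of inputs.

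## 1 Introduction

The Fisher information turns a statistical model into a Riemannian manifold, whose geodesic distance is called the *Fisher–Rao distance*. For Gaussian models, it is used in clustering and mixture simplification (Pinele et al., 2020; Nielsen, 2023), image segmentation (Han and Park, 2014), and out-of-distribution detection (Gomes et al., 2022).

The Wasserstein distance between Gaussians has a closed form, and so does its entropic version (Dowson and Landau, 1982; Janati et al., 2020). A formula for the Fisher–Rao distance has been sought since Atkinson and Mitchell (1981) and Skovgaard (1984). Formulas are known in special cases, such as $d=1$, equal means, or equal covariances. The general case is the first open problem listed by Nielsen (2024).

The lack of an elementary formula need not matter much. The Chernoff information between two Gaussians, for instance, is the maximum of an explicit function of one scalar, in every dimension. The more useful question is therefore *how much* must be added to elementary formulas to obtain the distance. Our **contributions** answer it sharply.

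1. We show that the least number of unknowns that must be solved for at once is exactly $\lceil d/2\rceil$. In particular, a method built from scalar root finding must nest it $\lceil d/2\rceil$ levels deep.

2. We find the exact trade-off $2k+s\ge d$ between the number $k$ of unknowns and the differential order $s$ of the special functions allowed. A library of bounded order saves only a bounded number of unknowns.

3. For $d\ge3$, we show that the distance is not a superposition of algebraic functions and analytic functions of fewer than $2d$ variables. This holds even if linear differential systems of any size can be solved for free. The distance is itself a function of $2d$ algebraic invariants, so the bound is optimal.

To our knowledge, no lower bound growing with $d$ was known in any of these models.

## 2 Preliminaries on Gaussian Fisher–Rao Geometry

Throughout, $d\ge2$. The input is $z=(\mu_0,\Sigma_0,\mu_1,\Sigma_1)$, and $\partial_a$ denotes the partial derivative in its $a$-th coordinate.

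### 2.1 The Distance

The Fisher metric on nondegenerate Gaussians is
$$\|(\dot\mu,\dot\Sigma)\|^2=\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big].$$
Let $\rho(z)$ be the distance between $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$. By affine invariance, it equals the distance from $\mathcal N(0,I)$ to $\mathcal N(\mu,\Sigma)$, where
$$\mu=\Sigma_0^{-1/2}(\mu_1-\mu_0),\qquad \Sigma=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}.$$
We write $\theta=(\Sigma^{-1},\Sigma^{-1}\mu)$. After a further rotation, $\rho$ depends only on $2d$ *invariants*: the eigenvalues of $\Sigma$ and the coordinates of $\mu$ in its eigenbasis.

### 2.2 Geodesics with a Given Initial Velocity

For a symmetric matrix $B$ and a vector $x$, set
$$A=A(B,x)=\begin{pmatrix}B&x&0\\x^\top&0&-x^\top\\0&-x&-B\end{pmatrix}.$$
Let $\Pi$ extract the $(1,1)$ and $(1,2)$ blocks of a matrix of this size, and put $\Phi(A)=\Pi(e^A)$.

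We use the following result of Eriksen (1987); see also Kobayashi (2023, Theorem 2.3). *The geodesic leaving $\mathcal N(0,I)$ with velocity $(\dot\mu,\dot\Sigma)=(x,-B)$ satisfies $(\Sigma_t^{-1},\Sigma_t^{-1}\mu_t)=\Phi(tA)$.*

A Schur complement gives $\det(tI-A)=t\det(t^2I-B^2-2xx^\top)$. Thus $A$ has eigenvalues $0,\pm r_1,\dots,\pm r_d$, where the $r_i^2$ are the eigenvalues of $B^2+2xx^\top$.

The manifold is homogeneous, hence complete. Off the cut locus, which is closed and nowhere dense, the minimizing geodesic is unique. There its matrix $A=A(z)$ is analytic in $z$, the derivative $\Phi'(A)$ is invertible, and
$$\Phi(A)=\theta,\qquad \rho^2=|x|^2+\tfrac12\operatorname{tr}B^2=\tfrac12\sum_i r_i^2. \tag{1}$$
In particular, $z\mapsto A(z)$ is a submersion.

Call such an input *generic* if, in some orthonormal basis,
$$B=\operatorname{diag}(b),\qquad 0<|b_1|<\dots<|b_d|,\qquad x_i\ne0\ \text{ for all }i. \tag{2}$$
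Generic inputs form a dense open set. Under (2), strict interlacing gives $b_1^2<r_1^2<b_2^2<\dots<b_d^2<r_d^2$, so $A$ has simple eigenvalues. We give $r_i$ the sign of $b_i$.

## 3 The Reduction Problem and Analysis Overview

### 3.1 Formulas with Root Finding

Call a holomorphic function of $u$ *algebraic* if it is a component of a solution $y(u)$ of a polynomial system $P(u,y)=0$ with $\partial P/\partial y$ invertible. Such functions are closed under composition, differentiation and nondegenerate inversion. They include arithmetic, matrix square roots, simple eigenvalues and their spectral projectors.

A *program* is a finite list of analytic functions on an open set. It starts with the input coordinates and grows by the following steps.

- An **algebraic step** applies an algebraic function to any number of earlier entries.
- A **special step** applies a holomorphic function $\varphi$ from a given library to earlier entries.
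- A **root step** with $\ell$ unknowns appends an analytic solution $\xi\in\mathbb C^\ell$ of $\ell$ equations $H(u,\xi)=0$, with $\partial H/\partial\xi$ invertible. Here $u$ is any tuple of earlier entries, and $H$ is computed by a subprogram with inputs $(u,\xi)$.

A program without root steps has *width* $0$. In general, a program has width at most $k$ if each root step has $\ell\le k$ unknowns and a subprogram of width at most $k-\ell$. So unknowns add up under nesting, but not under sequential use. The length of a program is unrestricted.

With the library $\{\exp,\log\}$, width $0$ gives the usual closed forms, including matrix exponentials and logarithms. Width $1$ allows any number of successive line searches.

A function has *order at most $s$* if it is a component of a vector $(\varphi_1(u),\dots,\varphi_s(u))$ whose first partial derivatives are algebraic functions of $(u,\varphi(u))$. The number of arguments is arbitrary. Away from singular points, $\exp$, $\log$, the Lambert function and the Weierstrass function have order one. The error function and the Bessel, Gauss hypergeometric and Painlevé functions with fixed parameters have order at most two.

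### 3.2 Earlier Methods and the Proof Strategy

**Related work.** Three lines of work bear on the problem.

- **Geodesic solvers.** The initial value problem was solved by Eriksen (1987) and Calvo and Oller (1991). Shooting for the endpoint uses $d(d+3)/2$ unknowns (Han and Park, 2014). The Riemannian submersion of Kobayashi (2023) leaves a search over a fibre of dimension $d(d-1)/2$. Pinele et al. (2020) treat special configurations. These works give upper bounds only.

- **Differential algebra.** The theorems of Ax (1971) and Rosenlicht (1976) are the standard tools for excluding elementary formulas. Kirby (2010) studies systems of exponential equations by comparing transcendence degree with the number of exponentials used. We borrow these tools and this way of counting. To obtain a width bound from them, we must control *every* partial solution of (1).

- **Superpositions.** Lower bounds on the number of arguments go back to Hilbert's thirteenth problem. They fail for merely continuous functions (Kolmogorov, 1957). Ostrowski (1920) gave a function that is not a superposition of algebraic functions and univariate analytic functions, by showing that it satisfies no algebraic differential equation. That argument does not apply to $\rho$, which satisfies an eikonal equation with rational coefficients.

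**Our approach.** We split (1) into an algebraic system and $d$ scalar relations $\lambda_i=e^{r_i}$. A $d\times d$ matrix $N$ records how these relations interact. Section 4 shows that, in every fixed basis, every off-diagonal block of $N$ has full rank. It follows that a program which has enforced $v$ independent combinations of the relations must still have at least $\min(v,d-v)$ unresolved unknowns. Since $v$ has to pass from $0$ to $d$, the program must either be wide or cross the middle in one step. We then show that a single step from $0$ to $d$ must have access to all $2d$ invariants.

## 4 The Interaction Matrix of a Geodesic

Let $P_0,P_{\pm i}$ be the spectral projectors of $A$ for the eigenvalues $0,\pm r_i$. For independent variables $\lambda_1,\dots,\lambda_d$, define
$$\Psi(A,\lambda)=\Pi\Big(P_0+\sum_i\big(\lambda_iP_i+\lambda_i^{-1}P_{-i}\big)\Big),\qquad c_i=r_i-\log\lambda_i .$$
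The map $\Psi$ is algebraic, and $\Phi(A)=\theta$ is equivalent to
$$\Psi(A,\lambda)=\theta,\qquad c=0. \tag{3}$$
Put $\langle X,Y\rangle=\frac12\operatorname{tr}XY$, and define
$$E_i=P_i-P_{-i},\qquad V_j=\Phi'(A)^{-1}\Pi(e^AE_j),\qquad N_{ij}=\delta_{ij}-\langle E_i,V_j\rangle .$$
We call $N$ the *interaction matrix*. It describes the response of the solution when the relations $c=0$ are perturbed.

**Lemma 1.** *At a solution of (3) with generic input, every first-order variation with $\dot\Psi=0$ satisfies*
$$\dot A=\sum_j\dot c_jV_j,\qquad \dot r=(I-N)\dot c,\qquad (\dot\lambda_i/\lambda_i)_i=-N\dot c .$$
*In particular, $(\Psi,c)$ are local coordinates on the space of pairs $(A,\lambda)$. Moreover, $Nr=0$.*

The next theorem contains all the geometry that we need.

**Theorem 1.** *Let $U$ be a connected open set of generic inputs. For each choice of the constant complex matrices below, the following hold on a dense open subset of $U$.*

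1. *$I-N$ is invertible and $\operatorname{rank}N=d-1$. If $X,Y$ are $d\times p$ matrices of rank $p\le d-1$, then $\det(X^\top NY)\neq0$.*
2. *If $d=2p+1$, $X$ is $d\times p$, and $[X,q]$ has rank $p+1$, then both $[X,N^\top X,N^\top q]$ and $[X,N^\top X,q-N^\top q]$ are invertible.*
3. *The map $z\mapsto(r,N)$ has rank $2d$ if $d\ge3$, and rank at least $3$ if $d=2$.*

The proof is in Appendix A. It continues $N$ analytically to short geodesics with a small mean velocity, where $N$ becomes a multiple of the rescaled graph Laplacian
$$L(b,w)=\sum_{i<j}\frac{w_iw_j}{(b_i+b_j)^2}\Big(\frac{e_i}{b_i}-\frac{e_j}{b_j}\Big)\Big(\frac{e_i}{b_i}-\frac{e_j}{b_j}\Big)^{\!\top},\qquad w_i=x_i^2. \tag{4}$$

**Remark.** In dimension one, $Nr=0$ forces $N=0$. Then $\lambda_1$ is algebraic in the input, which accounts for the classical logarithmic formula.

## 5 Sharp Bounds for the Fisher–Rao Distance

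In both theorems below, the lower bounds hold on every nonempty open set of inputs, so case distinctions cannot avoid them. The upper bounds hold near every point of a dense open set.

### 5.1 The Number of Unknowns

**Theorem 2.** *Let $d\ge2$.*

1. *With the library $\{\exp,\log\}$, a program of width at most $k$ can compute $\rho$ if and only if $k\ge\lceil d/2\rceil$.*
2. *With the library of all functions of order at most $s$, where $s\ge1$, a program of width at most $k$ can compute $\rho$ if and only if $2k+s\ge d$.*

The case $k=0$ of the first part excludes a closed form. The theorem also shows that one line search suffices for bivariate Gaussians, whereas no finite sequence of line searches suffices for trivariate ones. The proof is in Appendix C.

### 5.2 The Number of Arguments

We now remove every restriction on the order of the special functions. We also allow a **linear step**, which appends the entries of an invertible matrix $Y(z)$ of any size satisfying $\partial_aY=M_aY$ for all $a$. Here the $M_a$ are matrices of earlier entries. Linear steps include indefinite integration.

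**Theorem 3.** *Consider programs made of algebraic steps, linear steps, and special steps with arbitrary holomorphic functions of at most $m$ variables. For $d\ge3$, such a program can compute $\rho$ if and only if $m\ge2d$. For $d=2$, it needs $m\ge3$.*

For example, a finite neural network with arbitrary univariate analytic activations, fixed or learned, is a program with $m=1$. The proof is in Appendix D.

**Corollary 1.** *The lower bounds of Theorems 2 and 3 also hold for programs that compute a nonvanishing multiple of the initial velocity of the minimizing geodesic.*

Nielsen (2023, Algorithm 1) proposes an explicit curve, built from matrix powers, as the geodesic between two given Gaussians. Its initial velocity has width $0$. By Corollary 1, it cannot give the direction of the minimizing geodesic on any open set of inputs. Its length remains an upper bound on $\rho$.

## 6 Conclusion and Future Work

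We have determined what an exact description of the Gaussian Fisher–Rao distance must contain. With elementary functions it needs $\lceil d/2\rceil$ simultaneous unknowns. Without root finding it needs, for $d\ge3$, a special function with as many arguments as there are invariants.

**Limitations.** Our results concern exact computation and do not exclude fast approximation. Algebraic steps are free in our model, so the upper bounds are not running-time bounds. For $d=2$, we do not decide whether three or four arguments are needed. We also leave open the trade-off when root steps are combined with special functions of unbounded order.

## Appendix A. Proofs for the Interaction Matrix

Let $J$ be the permutation matrix that exchanges the first and third blocks. The symmetric matrices $X$ with $JXJ=-X$ are exactly those of the form
$$X=\begin{pmatrix}B&x&K\\x^\top&0&-x^\top\\K^\top&-x&-B\end{pmatrix},\qquad K^\top=-K. \tag{5}$$
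We call $K$ the *corner* of $X$. Since $JAJ=-A$, we have $P_{-i}=JP_iJ$. Hence each $E_i$ has the form (5), and $\operatorname{tr}(P_iX)=\langle E_i,X\rangle$ for every $X$ of that form. Also $\langle E_i,E_j\rangle=\delta_{ij}$.

### A.1 Proof of Lemma 1

Use the coordinates $(A,c)$, so that $\lambda_i=e^{r_i-c_i}$. At $c=0$ we have $\Psi=\Phi(A)$ and
$$\partial\Psi/\partial c_j=-\Pi(\lambda_jP_j-\lambda_j^{-1}P_{-j})=-\Pi(e^AE_j).$$
Therefore
$$\dot\Psi=\Phi'(A)\Big[\dot A-\sum_j\dot c_jV_j\Big], \tag{6}$$
which gives the formula for $\dot A$. The other two formulas follow from $\dot r_i=\operatorname{tr}(P_i\dot A)=\langle E_i,\dot A\rangle$ and $\dot\lambda_i/\lambda_i=\dot r_i-\dot c_i$. If $\dot\Psi=0$ and $\dot c=0$, the whole variation vanishes, so $(\Psi,c)$ are local coordinates.

Finally, $\sum_jr_jE_j=A$ and $\Phi'(A)[A]=\Pi(e^AA)$. Thus $\sum_jr_jV_j=A$, and $(Nr)_i=r_i-\langle E_i,A\rangle=0$. ∎

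### A.2 The Laplacian Limit

Both $r$ and $N$ are unchanged by $(B,x)\mapsto(OBO^\top,Ox)$ for orthogonal $O$. They are therefore functions of the variables $(b,x)$ in (2). Fixing the signs of these variables gives a convex open cone $\mathcal D$. On $\mathcal D$, the vector $r$ is analytic, and $N$ is a quotient of analytic functions. A small open set of generic inputs maps onto an open subset of one such cone. Hence analytic identities in $r$, $N$ and their derivatives extend from that subset to $\mathcal D$.

**Lemma A.1.** *For $(b,x)\in\mathcal D$,*
$$\lim_{\varepsilon\to0}\lim_{\tau\to0}\Big(\tau^{-1}r(\tau b,\tau\varepsilon x),\ \varepsilon^{-4}N(\tau b,\tau\varepsilon x)\Big)=\big(b,\,2L(b,w)\big),\qquad w_i=x_i^2 .$$
*Both limits hold locally in $C^1$ as functions of $(b,x)$.*

*Proof.* Replacing $A$ by $\tau A$ multiplies $r$ by $\tau$ and leaves $E_i$ unchanged. Since $\Phi'(0)=\Pi$ is invertible on matrices with zero corner, $V_j$ extends analytically to $\tau=0$. Its value there is $E_j$ with the corner $K_j$ and its transpose deleted. As $N_{ij}=\langle E_i,E_j-V_j\rangle$, the limit of $N$ is the symmetric matrix
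$$N^0_{ij}=\operatorname{tr}(K_i^\top K_j).$$

The matrix $A(\operatorname{diag}b,0)$ has simple eigenvalues. So $r$ and $N^0$ are analytic near $x=0$, where $r=b$. By the Neumann series, the $(i,j)$ entry of the upper right block of $(tI-A)^{-1}$ is
$$\frac{-x_ix_j}{(t-b_i)\,t\,(t+b_j)}+O(|x|^3).$$
For $y\in\mathbb R^d$, we obtain $\sum_ly_lE_l$ by integrating the resolvent against the function equal to $\pm y_l$ near $\pm b_l$ and to $0$ near $0$. Taking residues at $b_i$ and $-b_j$, its corner has entries
$$-\frac{x_ix_j}{b_i+b_j}\Big(\frac{y_i}{b_i}-\frac{y_j}{b_j}\Big)+O(|x|^3).$$
Summing squares gives $y^\top N^0y=2y^\top L(b,w)y+O(|x|^5)$. Thus $\varepsilon^{-4}N^0(b,\varepsilon x)$ extends analytically to $\varepsilon=0$ with value $2L$. Analyticity in $\tau$, and then in $\varepsilon$, gives the $C^1$ convergence. ∎

We obtain a **transfer principle**. *If a polynomial in the entries of $N$ vanishes on an open set of generic inputs, then its lowest-degree homogeneous part vanishes on $L(b,w)$ for all complex $(b,w)$ where (4) is defined.* Indeed, the identity extends to $\mathcal D$, Lemma A.1 gives the claim on an open set of real $(b,w)$, and $L$ is rational.

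**Lemma A.2.** *If $X,Y$ are complex $d\times p$ matrices of rank $p\le d-1$, then $\det(X^\top L(b,w)Y)$ is not identically zero.*

*Proof.* Let $\mathcal L$ be the closure of the set of matrices $L(b,w)$ with complex parameters. It is invariant under permutations of the coordinates. It suffices to find $M\in\mathcal L$ with $\det(X^\top MY)\ne0$.

*Step 1: block diagonal limits.* Choose any disjoint pairs in $\{3,\dots,d\}$. Put $w_1=1/\varepsilon$ and $w_i=\varepsilon\gamma_i$ for $i\ge2$. For each chosen pair $(i,j)$, put $b_j=-b_i+\varepsilon\sigma_{ij}$. Take the remaining parameters generic. As $\varepsilon\to0$, the matrix (4) tends to
$$\sum_{i\ge2}\kappa_i(e_i-a_ie_1)(e_i-a_ie_1)^\top+\sum_{\text{pairs}}\kappa_{ij}(e_i+e_j)(e_i+e_j)^\top,$$
where
$$a_i=\frac{b_i}{b_1},\qquad \kappa_i=\frac{\gamma_i}{b_i^2(b_1+b_i)^2},\qquad \kappa_{ij}=\frac{\gamma_i\gamma_j}{\sigma_{ij}^2b_i^2}.$$
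By the choice of $\gamma$ and $\sigma$, the coefficients $\kappa$ can be any nonzero numbers. Keep them fixed, and let $a_i\to0$ for $i\ge3$.

It follows that $\mathcal L$ contains every symmetric block diagonal matrix whose first block is $2\times2$ of rank at most one and whose other blocks have size at most two. Let $\mathcal B\subset\mathcal L$ consist of these matrices and their coordinate permutations. The set $\mathcal B$ is invariant under $M\mapsto TMT$ for diagonal $T$.

*Step 2: reduction to one minor.* Let $T_t=\operatorname{diag}(t^{2^1},\dots,t^{2^d})$, and write $e(S)=\sum_{i\in S}2^i$. Among the row sets of nonzero maximal minors of $X$, let $S$ minimize $e$. Define $S'$ in the same way for $Y$. These minimizers are unique, so the Cauchy–Binet formula gives
$$\det(X^\top T_tMT_tY)=t^{e(S)+e(S')}\big(\det X_S\,\det Y_{S'}\,\det M_{S,S'}+O(t)\big).$$
It remains to find $M\in\mathcal B$ with $\det M_{S,S'}\ne0$.

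If $S\ne S'$, match $S\setminus S'$ with $S'\setminus S$. Put an all-ones $2\times2$ block on each matched pair, and ones on the rest of the diagonal. Then $M_{S,S'}$ is a permutation matrix.

If $S=S'$, take the diagonal indicator matrix of $S$. It lies in $\mathcal B$ because some index is outside $S$. ∎

### A.3 Proof of Theorem 1

By analyticity, it is enough to show that none of the relevant determinants vanishes identically.

*Part 1.* The lowest-degree part of $\det(I-N)$ is $1$. The polynomial $\det(X^\top NY)$ is homogeneous, and it does not vanish on $L$ by Lemma A.2. The transfer principle applies to both. Taking $p=d-1$ and using $Nr=0$ gives $\operatorname{rank}N=d-1$.

*Part 2.* Let the columns of $Y$ be a basis of $\ker X^\top$. The first matrix is invertible exactly when $\det([X,q]^\top NY)\ne0$. Since $p+1\le d-1$, Part 1 applies.

The determinant of the second matrix has homogeneous parts of degrees $p$ and $p+1$ in $N$. The part of degree $p$ is $\det[X,N^\top X,q]$. This is a nonzero multiple of $\det(X^\top NY')$, where the columns of $Y'$ are a basis of $\ker[X,q]^\top$. Apply Lemma A.2 and the transfer principle.

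*Part 3.* The rank is at most $2d$, since $(r,N)$ is a function of $(b,x)$. An upper bound on the rank extends from an open subset of $\mathcal D$ to all of $\mathcal D$, and it survives rescaling and $C^1$ limits. By Lemma A.1, the generic rank is therefore at least that of $(b,w)\mapsto(b,L(b,w))$.

Given $b$, the off-diagonal entries of $L$ are nonzero multiples of the products $w_iw_j$. For $d\ge3$, these determine $w$ smoothly through $w_i^2=(w_iw_j)(w_iw_l)/(w_jw_l)$, so the rank is $2d$. For $d=2$, they determine $w_1w_2$, so the rank is at least $3$. ∎

## Appendix B. Measuring the Progress of a Program

### B.1 Algebraic Preliminaries

Shrink the domain of the program to a connected open set $U$ of generic inputs. Let $\mathbb M$ be the fraction field of the complex-valued analytic functions on $U$, and let $F_0=\mathbb C(z)$. From now on $A$, $r$ and $\lambda_i=e^{r_i}$ are functions of $z$, and the ranks in Theorem 1 are read over $\mathbb M$.

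Let $\Omega$ be the space of Kähler differentials of $\mathbb M$ over $F_0$. This is the $\mathbb M$-vector space generated by symbols $Df$, subject to additivity, the product rule, and $Df=0$ for $f\in F_0$. By implicit differentiation, $D$ obeys the chain rule for algebraic functions. It need not do so for other functions.

For a field $F_0\subset F\subset\mathbb M$, let $\Omega_F$ be the $\mathbb M$-span of $\{Df:f\in F\}$. Then $\Omega/\Omega_F$ is the space of differentials of $\mathbb M$ over $F$. Also, $Df\in\Omega_F$ if and only if $f$ is algebraic over $F$.

Each $\partial_a$ preserves $F_0$, so it acts on $\Omega$ by
$$\nabla_a(f\,Dg)=(\partial_af)\,Dg+f\,D(\partial_ag).$$
Call a subspace *stable* if every $\nabla_a$ preserves it.

We use the following result (Rosenlicht, 1976, Proposition 4). *Let $F\subset E$ be fields of characteristic zero, let $q_i\in F$ be linearly independent over $\mathbb Q$, and let $f\in E$ and $y_i\in E^\times$. If $Df=\sum_iq_i\,Dy_i/y_i$ in the differentials of $E$ over $F$, then $f$ and all $y_i$ are algebraic over $F$.*

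Arbitrary coefficients $q_i\in F$ can be written as integer combinations of $\mathbb Q$-independent ones. Hence, without any independence assumption,
$$Df=\sum_iq_i\,\frac{Dy_i}{y_i}\ \text{ over }F\quad\Longrightarrow\quad\text{both sides vanish over }F. \tag{7}$$

### B.2 The Key Inequality

Define
$$\omega_i=Dr_i-D\lambda_i/\lambda_i .$$
Then $\nabla_a\omega_i=D(\partial_ar_i-\partial_a\lambda_i/\lambda_i)=0$.

Now apply $D$ to $\Psi(A,\lambda)=\theta$. The maps $\Psi$, $r(A)$ and $\theta(z)$ are algebraic, so the chain rule holds and $D\theta=0$. Equation (6) is an identity of linear forms in $(\dot A,\dot\lambda)$, so it applies to $(DA,D\lambda)$ with $\omega$ in place of $\dot c$. As in Lemma 1, we get
$$Dr=(I-N)\,\omega,\qquad (D\lambda_i/\lambda_i)_i=-N\omega. \tag{8}$$

**Proposition B.1.** *Let $\mathcal C\subset\Omega_F$ be a stable subspace of codimension at most $k$ in $\Omega_F$. Put*
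$$\mathcal V=\{q\in\mathbb M^d:q^\top\omega\in\mathcal C\},\qquad \mathcal W=\{q\in\mathbb M^d:q^\top\omega\in\Omega_F\},\qquad v=\dim\mathcal V .$$
*Then $\mathcal V$ has a basis of constant vectors, $\mathcal V+N^\top\mathcal V\subset\mathcal W$, and $\dim\mathcal W\le v+k$. Consequently,*
$$\min(v,d-v)\le k. \tag{9}$$

*Proof.* Since $\nabla_a(q^\top\omega)=(\partial_aq)^\top\omega$, the space $\mathcal V$ is closed under each $\partial_a$. Take its reduced echelon basis. A derivative of a basis vector lies in $\mathcal V$ and has zeros in all pivot positions, so it vanishes. The basis is therefore constant.

Let $q\in\mathcal V$ be constant. Then $D(q^\top r)=\sum_iq_iD\lambda_i/\lambda_i$ modulo $\Omega_F$. By (7), the right side lies in $\Omega_F$. By (8), this says that $N^\top q\in\mathcal W$.

The map $\mathcal W\to\Omega_F/\mathcal C$ given by $q\mapsto q^\top\omega$ has kernel $\mathcal V$, so $\dim\mathcal W\le v+k$.

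Finally, let $p=\min(v,d-v)$ and suppose $p>0$. Choose constant $d\times p$ matrices $X,Y$ of rank $p$, with the columns of $X$ in $\mathcal V$ and $Y^\top\mathcal V=0$. By Theorem 1, $Y^\top N^\top X$ is invertible. Hence $\dim(\mathcal V+N^\top\mathcal V)\ge v+p$, which gives (9). ∎

We call $v$ the *progress* of $\mathcal C$.

**Lemma B.2.** *If $\Omega_F$ is stable, its progress is $0$ or $d$. The progress is $0$ for $F=F_0$. It is $d$ if $\rho$ or $r_1/r_2$ is algebraic over $F$.*

*Proof.* The first claim is (9) with $k=0$.

Suppose the progress is $d$ for $F_0$. Then $\omega=0$, so by (8) both $r_1$ and $\lambda_1$ are algebraic over $\mathbb C(z)$. Pass to the differentials of $\mathbb M$ over $\mathbb C$. There $Dr_1-D\lambda_1/\lambda_1$ is a combination of the $Dz_a$, with coefficients $\partial_ar_1-\partial_a\lambda_1/\lambda_1=0$. By (7), $r_1$ is constant. This is false, because $r_1\ne0$ scales with $A$, and $A(z)$ ranges over an open set.

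For the last claim, (1) shows that $D\rho$ is a combination of the $Dr_i$ with a nonzero coefficient vector. The same is true of $D(r_1/r_2)$. By (8) and the invertibility of $I-N$, each equals $q^\top\omega$ for some $q\neq0$. So the progress is positive, and hence equals $d$. ∎

Any nonvanishing multiple of the initial velocity determines $r_1/r_2$ algebraically. The proofs below use the output of the program only through Lemma B.2, so they also prove Corollary 1.

## Appendix C. Proof of Theorem 2

### C.1 Lower Bounds

**Unrolling the program.** Take a program of width at most $k$ that computes $\rho$. Replace each root step, recursively, by three stages:

1. *Open* it by appending its solution $\xi(z)$.
2. Run its subprogram on $(u(z),\xi(z))$.
3. *Close* it.

At every stage, the open root steps have at most $k$ unknowns in total.

For a holomorphic function $g$ and a tuple $u$ of entries, define
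$$\eta(g)=D\big(g(u)\big)-\sum_l(\partial_lg)(u)\,Du_l .$$
This form measures the failure of the chain rule for $g$. By the symmetry of second derivatives,
$$\nabla_a\eta(g)=\sum_l(\partial_au_l)\,\eta(\partial_lg). \tag{10}$$

At each stage, let $F$ be the field generated over $F_0$ by the entries so far, together with all derivatives $(\partial^\alpha\varphi)(u)$ for the special steps so far. Let $\mathcal C\subset\Omega_F$ be the span of the corresponding forms $\eta(\partial^\alpha\varphi)$. By (10), $\mathcal C$ is stable.

Modulo $\mathcal C$, the operator $D$ obeys the chain rule through every completed step. This is clear for algebraic and special steps. For a root step, induction and $H(u,\xi)=0$ give
$$\frac{\partial H}{\partial u}Du+\frac{\partial H}{\partial\xi}D\xi\in\mathcal C,$$
and we can solve for $D\xi$. Since $Dz=0$, the quotient $\Omega_F/\mathcal C$ is spanned by the differentials of the open unknowns. Its dimension is therefore at most $k$, and Proposition B.1 applies at every stage.

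At the start and at the end, $\mathcal C=\Omega_F$. By Lemma B.2, the progress goes from $0$ to $d$.

**Functions of order $s$.** The space $\mathcal C$ changes only at special steps. If $\varphi$ has order at most $s$, each of its derivatives is an algebraic function $R(u,\varphi_1,\dots,\varphi_s)$. The associated form is $\sum_j(\partial R/\partial\varphi_j)\,\eta(\varphi_j)$. So one step adds at most $s$ dimensions to $\mathcal C$, and at most $s$ to the progress.

We may assume $k<d$. At the first stage with $v>k$, we have $v\le k+s$. At that stage, (9) gives $d-v\le k$. Hence $d\le2k+s$.

**Exponentials and logarithms.** The case $s=1$ gives $k\ge(d-1)/2$. It remains to exclude $d=2k+1$ with $k\ge1$.

In that case some step raises the progress from $k$ to $k+1$. Let $F,\mathcal C,\mathcal V,\mathcal W$ refer to the stage just before it. The step adds to $\mathcal C$ the single form
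$$\eta=Df-Dy/y,\qquad y=e^f,$$
where $f\in F$ for an exponential and $y\in F$ for a logarithm. We have $\eta\notin\mathcal C$ and $\nabla_a\eta=0$.

Since the progress increases, there are a constant vector $q\notin\mathcal V$ and $g\in\mathbb M$ with $q^\top\omega-g\eta\in\mathcal C$. Applying $\nabla_a$ gives $(\partial_ag)\eta\in\mathcal C$, so $g$ is constant. Now (7) gives
$$D(q^\top r-gf)\in\Omega_F,\qquad \sum_iq_i\frac{D\lambda_i}{\lambda_i}-g\frac{Dy}{y}\in\Omega_F .$$
If $f\in F$, the first inclusion and (8) give $q-N^\top q\in\mathcal W$. If $y\in F$, the second gives $N^\top q\in\mathcal W$.

The space $\mathcal W$ also contains $\mathcal V+N^\top\mathcal V$. In either case, Part 2 of Theorem 1 gives $\dim\mathcal W=d$. This contradicts $\dim\mathcal W\le v+k=d-1$. ∎

### C.2 Upper Bounds

We work near a solution of (3) at which the minors used below are nonzero. By Theorem 1, this covers a dense open set of inputs. Once $A$ is known, (1) gives $\rho$ algebraically.

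**Exponentials and logarithms.** Let $k=\lceil d/2\rceil$ and $h=\lfloor d/2\rfloor$. We claim that
$$(\Psi,\ r_1,\dots,r_k,\ \lambda_1,\dots,\lambda_h) \tag{11}$$
are local coordinates for $(A,\lambda)$. By Lemma 1, a variation that fixes them has $\dot c$ annihilated by $e_i$ and $N^\top e_i$ for $i\le h$. If $d$ is odd, $\dot c$ is also annihilated by $e_k-N^\top e_k$. These vectors span $\mathbb C^d$, by Part 1 of Theorem 1 for even $d$ and by Part 2 for odd $d$. So $\dot c=0$, and the variation vanishes. This proves the claim, and the inverse of (11) is algebraic.

Use one root step with unknowns $\xi=(r_1,\dots,r_k)$. Its subprogram does the following:

1. Set $\lambda_i=e^{\xi_i}$ for $i\le h$.
2. Recover $(A,\lambda)$ from (11) with $\Psi=\theta$.
3. Return the $k$ residuals $c_{h+1},\dots,c_d$.

By construction $c_1=\dots=c_h=0$, so a zero of the residuals solves (3). A variation of $\xi$ that fixes the residuals fixes $(\Psi,c)$, and hence vanishes by Lemma 1. The Jacobian of the root step is therefore invertible.

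**Functions of order $s$.** If $2k\ge d$, the construction above applies. Otherwise let $s'=d-2k\le s$, and put
$$u=(\Psi,\ r_1,\dots,r_k,\ \lambda_1,\dots,\lambda_k).$$
Consider a variation that fixes $u$ and $c_{k+1},\dots,c_{d-k}$. Then $\dot c$ is supported on the last $k$ indices, and the first $k$ entries of $N\dot c$ vanish. By Part 1 of Theorem 1, $\dot c=0$. Thus $(u,c_{k+1},\dots,c_{d-k})$ are local coordinates.

Choose $s'$ entries $\varphi$ of $(A,\lambda)$ such that $(u,\varphi)$ are also local coordinates. The equations $c_{k+1}=\dots=c_{d-k}=0$ define $\varphi$ as a function of $u$. The partial derivatives of $c$ are algebraic in $(u,\varphi)$, so implicit differentiation shows that $\varphi(u)$ has order at most $s'$.

Now take $r_1,\dots,r_k$ as unknowns. Set $\lambda_i=e^{r_i}$ for $i\le k$ and $\Psi=\theta$, evaluate $\varphi(u)$, and recover $(A,\lambda)$ algebraically. Impose the remaining equations $c_{d-k+1}=\dots=c_d=0$. The Jacobian is invertible as before. When $k=0$, no root step is needed. ∎

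## Appendix D. Proof of Theorem 3

Near every point of a dense open set, $\rho$ is an analytic function of the $2d$ invariants of Section 2.1, and these are algebraic in $z$. This proves the upper bound.

For the lower bound, we use two published results.

- **Ax (1971, Theorem 3).** Let a field of characteristic zero carry a set $\Theta$ of derivations with common field of constants $C$. Suppose $\partial y_i=y_i\,\partial f_i$ for all $\partial\in\Theta$, with $y_i\ne0$. If $f_1,\dots,f_p$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{trdeg}_CC(f,y)\ge p+1$.
- **Picard–Vessiot theory (Kolchin, 1952).** Let $F$ be a partial differential field with constants $\mathbb C$. Let $F(Y)$ be generated by an invertible solution of $\partial_aY=M_aY$, with $M_a$ over $F$, and suppose it has no new constants. Then its differential automorphisms over $F$ form a linear algebraic group over $\mathbb C$ with fixed field $F$. The stabilizer of each element is an algebraic subgroup.

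### D.1 What One Step Can Produce

Let $F\subset\mathbb M$ be a countably generated extension of $F_0$ that is closed under all $\partial_a$. Consider either of the following extensions.

- For a special step, $E$ is generated over $F$ by all $(\partial^\alpha\varphi)(u)$, with $u\in F^m$. Let $\Theta$ be the space of $F$-linear combinations of the $\partial_a$ that annihilate $u$.
- For a linear step, $E=F(Y)$. Let $\Theta$ be the space of all $F$-linear combinations of the $\partial_a$.

**Lemma D.1.** *If $f\in\mathbb M$ and $e^f\in\mathbb M$ are algebraic over $E$, then $\partial f$ is algebraic over $F$ for every $\partial\in\Theta$.*

*Proof.* Let $\bar F\subset\bar E$ be algebraic closures. All derivations extend uniquely to them, and the common constants of the $\partial_a$ are still $\mathbb C$.

*Step 1: a countable set.* Let
$$\mathcal S=\big\{(\partial g)_{\partial\in\Theta}\ :\ g\in\bar E,\ \text{and some }y\in\bar E^\times\text{ has }\partial y=y\,\partial g\text{ for all }\partial\in\Theta\big\}.$$
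The field $\bar E$ is an increasing union of countably many fields of finite transcendence degree over $\mathbb C$. By Ax's theorem, the pairs $(g,y)$ in any one of them contribute a subset of $\mathcal S$ with finite-dimensional $\mathbb Q$-span. Hence $\mathcal S$ is countable.

Every automorphism of $\bar E$ over $\bar F$ that commutes with $\Theta$ preserves $\mathcal S$. So $\partial f$ has only countably many images under such automorphisms.

*Step 2: a large group.* We find a field $\bar F\subset E'\subset\bar E$, with $\bar E$ algebraic over $E'$, and a group $G$ of automorphisms of $E'$ over $\bar F$. The group will commute with $\Theta$, and only elements of $\bar F$ will have countable orbits.

For a special step, choose a transcendence basis $t_1,t_2,\dots$ of $E/F$ among the $(\partial^\alpha\varphi)(u)$. Put $E'=\bar F(t_1,t_2,\dots)$, and let $G$ consist of the translations of the $t_j$ by complex numbers. These commute with $\Theta$, because $\Theta$ preserves $\bar F$ and annihilates every $t_j$. A rational function that involves $t_j$ has no nonzero period in $t_j$, so its orbit is uncountable.

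For a linear step, put $E'=\bar F(Y)$ and let $G$ be its Picard–Vessiot group. An algebraic subgroup of countable index in a complex algebraic group has finite index. So a countable orbit is finite, and its elements are algebraic over the fixed field $\bar F$.

*Step 3: conclusion.* Each element of $G$ extends to $\bar E$. The extension commutes with $\Theta$, because derivations extend uniquely. By Step 1, the coefficients of the minimal polynomial of $\partial f$ over $E'$ have countable $G$-orbits. By Step 2, they lie in $\bar F$. Hence $\partial f\in\bar F$. ∎

### D.2 The Lower Bound

Take a program as in Theorem 3 that computes $\rho$. At each stage, form the field generated by its entries and by all $(\partial^\alpha\varphi)(u)$ for its special steps. This field is closed under the $\partial_a$, so its space of differentials is stable. By Lemma B.2, a single step $F\subset E$ takes the progress from $0$ to $d$.

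An algebraic step does not change the space of differentials, so this step is special or linear. Let $\Theta$ be as above, and fix $\partial=\sum_af_a\partial_a\in\Theta$. We show that $\partial N=0$ and $\partial r=0$.

Progress $d$ at $E$, together with (8), shows that all $r_i$ and $\lambda_i$ are algebraic over $E$. Lemma D.1 then gives $D(\partial r_i)\in\Omega_F$. Apply $\sum_af_a\nabla_a$ to $Dr=(I-N)\omega$. Since $Df_a\in\Omega_F$ and $\nabla_a\omega=0$, we obtain
$$0\equiv D(\partial r)\equiv-(\partial N)\,\omega\pmod{\Omega_F}.$$
Progress $0$ at $F$ means that the $\omega_i$ are linearly independent modulo $\Omega_F$. Hence $\partial N=0$.

Differentiating $Nr=0$ now gives $N\,\partial r=0$. Since $N$ has rank $d-1$, we have $\partial r=gr$ for some $g\in\mathbb M$. If $g\ne0$, then $r_1/r_2=\partial r_1/\partial r_2$ is algebraic over $F$. By Lemma B.2, the progress at $F$ would then be $d$, a contradiction. Hence $\partial r=0$.

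Thus every vector field in $\Theta$ annihilates $(r,N)$. For a linear step, this makes $(r,N)$ constant, contrary to Part 3 of Theorem 1. For a special step, $\Theta$ has codimension at most $m$, so the map $z\mapsto(r,N)$ has rank at most $m$. Part 3 of Theorem 1 gives $m\ge2d$ for $d\ge3$, and $m\ge3$ for $d=2$. ∎
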